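\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Gibbs Limit Law of Consensus-Based Optimization with Noisy Objective Function and Weak Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Consensus-based optimization (CBO) contracts a swarm of $N$ particles in $\R^d$ to a random point $x_\infty$. We determine the asymptotic law of this point for the discrete-time method with noisy evaluations and weak diffusion. Let the objective grow quadratically around a global minimizer $x^*$ with Hessian $H\succ0$, let the initial density be regular and positive at $x^*$, and let the evaluations carry independent Gaussian errors of any standard deviation $\sigma$. For a weight parameter $\alpha$ put $\beta=\min\{\alpha,\sqrt{2\log N}/\sigma\}$. If $\beta\to\infty$, $N\ge(\log\beta)^{d+2}$ and the diffusion variance is $o(1/\log\beta)$, then $\sqrt\beta(x_\infty-x^*)$ is bounded in probability. If moreover $\alpha/\beta\to\infty$ and the location of $x^*$ is drawn from the initial distribution, this error converges in law to $\mathcal N(0,H^{-1})$, for every drift parameter in $(0,1)$. For fixed $x^*$ and any $\alpha$, when the drift parameter is subsequently sent to zero, the error converges to the image of $x^*$ under the flow matching transport from the initial distribution to this Gaussian. In a similar limit, with $\alpha$ fixed and a wide, randomly shifted initialization, CBO samples the possibly multimodal density proportional to $\E[e^{-\alpha\hat f}]$, for any continuous estimator $\hat f$ with uniform quadratic growth. For isotropic Gaussian initial data, the mean of the limiting optimality gap is smallest at $\alpha=\sqrt{2\log N}/\sigma$.
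\end{abstract}

\section{Introduction}
This paper concerns the problem
\[
x^*=\argmin_{x\in\R^d}f(x),\qquad f_*=f(x^*),
\]
for a non-convex function $f$ that is accessible only through a random estimate $\hat f(x,\omega)$. This happens when $f$ is the output of a simulation, or a large sum evaluated by subsampling.

Consensus-based optimization (CBO) was introduced in \cite{PTTM}. It moves $N$ particles by a fraction $\gamma$ of the way towards an average of their positions, with weights proportional to $e^{-\alpha f}$. It then perturbs them by a diffusion of strength $\xi$ that vanishes at consensus. The mean-field dynamics is analyzed in \cite{CCTT,FKR}, and component-wise diffusion and mini-batches appear in \cite{CJLZ}.

For the discrete scheme, \cite{HJK} proves that the particles converge to a common random point $x_\infty$. For well-prepared initial data it bounds the essential infimum of $f(x_\infty)-f_*$ by $\frac d2\frac{\log\alpha}{\alpha}+O(1/\alpha)$. Consensus with particle-dependent diffusion is studied in \cite{KHJK}, and a Hilbert space version of the essential infimum bound is given in \cite{HHK}. For $\alpha=\infty$, \cite{BHW} bounds the probability of success through the best initial particle. Long-time guarantees are also known for variants with non-vanishing diffusion \cite{BDP,FHKM}, whose particles do not reach consensus.

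Stochastic objectives are considered in \cite{BH}. The discrete method with independent noisy evaluations is the subject of the work of Bellavia and Malaspina \cite{BM}, which is our starting point. They prove consensus under the condition
\begin{equation}\label{theta}
\vartheta:=1-\gamma+8\xi\sqrt{\log(\sqrt2N)}<1,
\end{equation}
and they extend the essential infimum bound. They also obtain an $O(\log\varepsilon^{-1})$ iteration bound, provided that the noise is small and that some particle is close to $x^*$ at a prescribed iteration. A hitting assumption of this kind is still needed in the recent decentralized analysis \cite{BFMR}, where it is verified for a simplified dynamics. As noted in \cite{BM}, a bound on the essential infimum does not tell how likely a run is to succeed. To our knowledge, none of these works identifies the distribution of $x_\infty$ or the exact effect of the noise on it.

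We find this distribution, asymptotically, for the unmodified scheme of \cite{BM}. Suppose that $f-f_*$ lies between two positive multiples of $\|x-x^*\|^2$ and has Hessian $H\succ0$ at $x^*$. Suppose that the evaluation errors are independent $\mathcal N(0,\sigma^2)$ variables, and that the initial density $\varphi$ is regular, for instance Gaussian or uniform on a box. Define
\begin{equation}\label{beta}
\beta=\min\Big\{\alpha,\ \frac{\sqrt{2\log N}}{\sigma}\Big\},
\end{equation}
and let $\beta\to\infty$ with $N\ge(\log\beta)^{d+2}$ and $\xi^2\log\beta\to0$. The noise level $\sigma$ may be fixed, tend to zero, or be zero. At fixed $\sigma>0$ the condition on $\xi$ is weaker than \eqref{theta}. Theorem \ref{thm:main} shows the following.
\begin{itemize}
\item If $\varphi$ is positive and Lipschitz near $x^*$, then $\sqrt\beta(x_\infty-x^*)$ is bounded in probability, and this accuracy is reached in $O(\log\beta)$ iterations. No hitting assumption is made.
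\item If $\alpha/\beta\to\infty$ and the location of $x^*$ is drawn from $\varphi$, then for every $\gamma\in(0,1)$
\[
\sqrt\beta\,(x_\infty-x^*)\Rightarrow\mathcal N(0,H^{-1}),\qquad
\frac{\sqrt{8\log N}}{\sigma}\,\big(f(x_\infty)-f_*\big)\Rightarrow\chi^2_d .
\]
In other words, the output is asymptotically a sample from the Gibbs measure $e^{-\beta f}$, at a temperature set by the noise.
\item For fixed $x^*$ and any $\alpha$, the rescaled error approaches a deterministic vector $T(x^*)$ when $\gamma$ is subsequently sent to zero. Here $T$ is the flow matching transport from $\varphi$ to $\mathcal N(0,H^{-1})$.
\end{itemize}
The mechanism is not restricted to Gaussian limits. Theorem \ref{thm:sampling} takes $\alpha$ fixed and any continuous estimator with uniform quadratic growth. With a wide, randomly shifted initialization, weak diffusion, and in the limit of many particles and small drift, CBO samples the density proportional to $\E[e^{-\alpha\hat f}]$. This density may be multimodal. By comparison, the sampling variant of CBO in \cite{CHSV} is exact for Gaussian targets and is an approximation otherwise. Finally, for isotropic Gaussian initial data, Theorem \ref{thm:alpha} gives the mean of the limiting optimality gap in closed form and shows that it is minimized by $\alpha=\sqrt{2\log N}/\sigma$.

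Several ingredients are borrowed. The transport $T$ is that of flow matching and rectified flow \cite{Lipman,Liu,AV}, and for Gaussian $\varphi$ it is the flow behind the DDIM sampler \cite{Song}. Links between diffusion models and other black-box methods, including polarized CBO, are drawn in \cite{AP,YPSQ}. The threshold in \eqref{beta} is the freezing point of the random energy model \cite{Derrida,BBM}. We treat it with the Gumbel representation of Gibbs weights \cite{Yellott} and a perturbation argument in the style of \cite{GG}. The contribution of this paper is to show that the finite swarm of plain CBO realizes this transport, from its first iteration to consensus, and to derive the resulting limit laws.

Section \ref{sec:method} describes the method and a change of variables. Section \ref{sec:analysis} contains the convergence analysis. Section \ref{sec:alpha} treats the choice of $\alpha$, and Section \ref{sec:conclusions} discusses the scope of the results.

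{\it Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\Rightarrow$ for convergence in law, $W_2$ for the quadratic Wasserstein distance, and $\mu(h)=\int h\,d\mu$. A density and its measure are denoted by the same symbol. Positive constants $c,C$ may change from line to line and never depend on the index $n$ of Assumption A4 below.

\section{Consensus based optimization in contracting coordinates}\label{sec:method}
Let $\gamma\in(0,1)$, $\xi\ge0$ and $\alpha>0$. Starting from i.i.d.\ points $x_0^1,\dots,x_0^N$, the method of \cite{BM} computes
\begin{equation}\label{cbo}
x^i_{k+1}=x^i_k-(\gamma I_d+\Xi^i_k)(x^i_k-\hat x^\alpha_k),
\end{equation}
where
\[
\hat x^\alpha_k=\sum_{i=1}^N\hat v_{k,i}\,x^i_k,\qquad
\hat v_{k,i}=\frac{e^{-\alpha\hat f(x^i_k,\omega^i_k)}}{\sum_{j=1}^Ne^{-\alpha\hat f(x^j_k,\omega^j_k)}} .
\]
Here $\Xi^i_k=\diag(\eta^i_{k,1},\dots,\eta^i_{k,d})$ with $\eta^i_{k,s}\sim\mathcal N(0,\xi^2)$. The initial points, the $\eta^i_{k,s}$ and the $\omega^i_k$ are mutually independent. The $\sigma$-algebra $\F_k$ is generated by the initial points and by the variables of iterations $0,\dots,k-1$. If all particles converge to the same point we call it $x_\infty$, and otherwise we set $x_\infty=0$.

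We work with a normalized form of \eqref{cbo}. Let $z^1,\dots,z^N$ be i.i.d.\ with density $\varphi$, let $u\in\R^d$ and $\ell>0$. We consider particles $X^i_k$ that follow \eqref{cbo}, with consensus point $\hat X_k$, and start from
\[
X^i_0=(z^i-u)/\ell .
\]
For example, if $x^i_0=z^i$, then $X^i_k=(x^i_k-x^*)/\ell$ has this form with $u=x^*$ and unchanged weights. Define
\begin{equation}\label{coords}
\tau_k=\ell(1-\gamma)^{-k},\qquad u_0=u,\qquad u_{k+1}=u_k-(\tau_{k+1}-\tau_k)\hat X_k,
\end{equation}
and put $z^i_k=u_k+\tau_kX^i_k$ and $\hat z_k=u_k+\tau_k\hat X_k$. Since $\tau_{k+1}-\tau_k=\gamma\tau_{k+1}$, the recursion \eqref{cbo} becomes
\begin{equation}\label{template}
z^i_0=z^i,\qquad z^i_{k+1}=z^i_k-\frac1{1-\gamma}\,\Xi^i_k(z^i_k-\hat z_k).
\end{equation}
Thus the drift does not move the $z^i_k$. Up to the diffusion, the swarm $X^i_k=(z^i_k-u_k)/\tau_k$ is a shrinking copy of the initial sample, and its state is the single vector $u_k$. We measure the accumulated motion by $D_k=\sum_{l<k}\tau_{l+1}\|\hat X_l\|$, which satisfies
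\begin{equation}\label{D}
\|u_k-u\|\le D_k,\qquad \|\hat z_l-u\|\le D_k\quad\text{for } l<k .
\end{equation}

\section{Convergence Analysis}\label{sec:analysis}
We use the following assumptions.

\medskip\noindent\textbf{Assumption A1}. The density $\varphi$ is bounded, $\int e^{\varepsilon_0\|z\|^2}\varphi(z)\,dz<\infty$ for some $\varepsilon_0>0$, and $\|\varphi(\cdot+y)-\varphi\|_{L^1}\le C\|y\|$ for all $y$. There is an open set $\Omega$ with $\int_\Omega\varphi=1$ on which $\varphi$ is positive and locally Lipschitz.

\medskip\noindent\textbf{Assumption A2}. We have $f(x)=f_*+g(x-x^*)$, where $g$ is a Borel function with $c\|y\|^2\le g(y)\le C\|y\|^2$ for all $y$, and $g(y)=\frac12y^\top Hy+o(\|y\|^2)$ as $y\to0$, with $H\succ0$. The oracle is $\hat f(x,\omega)=f(x)+\sigma\omega$, with $\omega\sim\mathcal N(0,1)$ and $\sigma\ge0$.

\medskip\noindent\textbf{Assumption A3}. The law of $\omega$ does not depend on $x$. The oracle is continuous in $x$, measurable in $\omega$, and $c\|x\|^2-C\le\hat f(x,\omega)\le C(1+\|x\|^2)$ for all $x$ and $\omega$.

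\medskip\noindent\textbf{Assumption A4}. The parameters other than $\gamma$ depend on an index $n\to\infty$, which we omit from the notation, and
\[
\ell\to0,\qquad N\ge(\log(1/\ell))^{d+2},\qquad \xi^2\log(1/\ell)\to0 .
\]

Assumptions A1 and A4 are in force throughout, and we treat two settings together.
\begin{description}
\item[(G)] A2 holds, $x^i_0=z^i$, $u=x^*$, $\ell=\beta^{-1/2}$ and $X^i_k=(x^i_k-x^*)/\ell$. Both $\alpha$ and $\sigma$ may depend on $n$. We put $U(X)=\frac12X^\top HX$. Passing to a subsequence, we assume that $\kappa_n=\beta/\alpha$ converges to some $\kappa\in[0,1]$.
\item[(S)] A3 holds, $\alpha$ and the oracle are fixed, and $x^i_k=X^i_k$. We put $U(X)=-\log\E[e^{-\alpha\hat f(X,\omega)}]$ and $\kappa=1$.
\end{description}
In both settings $U$ is continuous and $c\|X\|^2-C\le U(X)\le C(1+\|X\|^2)$. We denote by $\pi$ the probability density proportional to $e^{-U}$.

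\begin{remark}
Gaussian densities and uniform densities on boxes or balls satisfy A1. Assumption A2 allows any number of local minima and holds for the Rastrigin function. Its global growth condition is removed in Corollary \ref{cor:BM}. Assumption A3 holds for subsampled finite sums of bounded continuous losses with a quadratic penalty.
\end{remark}

\subsection{The noise as a temperature}
In this subsection $X^1,\dots,X^N$ is a deterministic configuration, $\hat v_1,\dots,\hat v_N$ are its weights, and $\langle h\rangle=\sum_i\hat v_ih(X^i)$. Expectations are taken over the oracle. We begin with a tail estimate, proved in the Appendix.

\begin{lemma}\label{lem:quantile}
In setting (G), let $F$ be the distribution function of $\zeta=\beta\sigma\omega+\kappa_n\log E$, where $E$ is a standard exponential variable independent of $\omega$. Define $y_N$ by $F(y_N)=1/N$. Then $\psi=\log F$ is concave, $-3\log N\le y_N<0$ for large $n$, and $\psi'(y_N+y)\to1$ uniformly for bounded $y$. In particular, $NF(y_N+y)$ and $NF'(y_N+y)$ converge to $e^y$ locally uniformly.
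\end{lemma}

\begin{lemma}\label{lem:weights}
In both settings the following hold, the first two for all large $n$.
\begin{enumerate}[i)]
\item If $\|X^i\|_\infty\le a$ for at least $j\ge1$ indices, then
\[
\E\langle\|X\|^2\rangle\le C\big(1+a^2+\log(N/j)\big).
\]
\item If $\|X^i\|\le a$ for at least $N/2$ indices, then $\E[\hat v_i]\le C_a/N$ for every $i$.
\item Suppose that the empirical measures of the configurations converge weakly to a probability measure $\mu$, and let $q$ be the probability measure proportional to $e^{-U}\mu$. Then, for every bounded continuous $h$,
\[
\E\langle h\rangle\to q(h),\qquad \E\big[\langle h^2\rangle-\langle h\rangle^2\big]\to\kappa\Var_q(h).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Setting (G).} Put $U_i=\beta g(\ell X^i)$, so that $c\|X^i\|^2\le U_i\le C\|X^i\|^2$. Let $\hat f_i$ be the oracle values, let $E_i$ be independent standard exponential variables, and let $I$ minimize $E_ie^{\alpha\hat f_i}$. Given the oracle values, $I=i$ with probability $\hat v_i$. Taking logarithms and multiplying by $\kappa_n$ gives
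\[
\E[\hat v_i]=\Prob(I=i),\qquad I=\argmin_i\,(U_i+\zeta_i),
\]
with $\zeta_i$ i.i.d.\ as in Lemma \ref{lem:quantile}. For a set $S$ of indices write $\zeta_S=\min_{i\in S}\zeta_i$. Then $F(\zeta_S)$ is a minimum of uniform variables, so $\E[F(\zeta_S)]=1/(|S|+1)$. We take $n$ so large that $\frac12\le\psi'(y_N)\le2$.

To prove $i)$, let $S$ consist of $j$ of the given indices. Then
\begin{equation}\label{UI}
U_I\le Ca^2+\zeta_S-\min_{i\le N}\zeta_i .
\end{equation}
By concavity, $\Prob(\min_i\zeta_i\le y_N-y)\le NF(y_N-y)\le e^{-y/2}$ for $y\ge0$. Hence $\E[\min_i\zeta_i]\ge y_N-2$. Next, $F(0)\ge\frac12(1-e^{-1})>0.3$, so for large $n$ the chord of $\psi$ over $[y_N,0]$ has slope at least $1/4$. It follows that
\[
\min\{y,0\}\le y_N+4\log(1+NF(y))\qquad\text{for all }y\in\R,
\]
and Jensen's inequality gives $\E[\min\{\zeta_S,0\}]\le y_N+4\log(1+N/j)$. Since $\beta\sigma\le\sqrt{2\log N}$, we also have
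\[
\E[(\zeta_S)_+]\le0.7^{\,j-1}\E[\zeta_+]\le C\,0.7^{\,j-1}\sqrt{\log N}\le C(1+\log(N/j)),
\]
where the last step is checked separately for $j\le\sqrt N$ and $j>\sqrt N$. Taking expectations in \eqref{UI} proves $i)$.

For $ii)$, let $S$ be the given set with $i$ removed, and let $A=Ca^2$ bound the $U_j$ on $S$. If $I=i$, then $\zeta_i\le A+\zeta_S$. Concavity and monotonicity give $F(y+A)\le e^{2A}\max\{F(y),1/N\}$ for all $y$. Therefore $\Prob(I=i)\le\E[F(\zeta_S+A)]\le3e^{2A}/N$.

For $iii)$, first let $h\ge0$. Conditioning on $\zeta_i$, we get
\[
\E\langle h\rangle\ge\int_\R\Big(\sum_ih(X^i)F'(y_N+y-U_i)\Big)\prod_j\big(1-F(y_N+y-U_j)\big)\,dy .
\]
The functions $\beta g(\ell\,\cdot)$ converge to $U$ locally uniformly. For fixed $y$, Lemma \ref{lem:quantile} and monotonicity show that $NF(y_N+y-w)\to e^{y-w}$ uniformly for $w$ bounded below. So the product tends to $\exp(-e^y\mu(e^{-U}))$. Restricting the sum to bounded sets shows that its lower limit is at least $e^y\mu(he^{-U})$. Fatou's lemma now gives $\liminf\E\langle h\rangle\ge q(h)$. Applying this also to $\|h\|_\infty-h$ proves the first limit.

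To get the second limit, multiply the unnormalized weights by $e^{-\theta h(X^i)}$ and call $\phi_n(\theta)$ the resulting value of $\E\langle h\rangle$. This replaces $U_i$ by $U_i+\theta\kappa_nh(X^i)$, which is still bounded below. The argument just given yields
\[
\phi_n(\theta)\to q(he^{-\theta\kappa h})/q(e^{-\theta\kappa h})\qquad\text{for every }\theta\in\R .
\]
Now $\phi_n''$ is the expectation of a third central moment of $h$, so $|\phi_n''|\le8\|h\|_\infty^3$. Hence the derivatives at $\theta=0$ converge as well, and this is the second limit.

\emph{Setting (S).} For every realization of the oracle,
\[
\alpha\sum_i\hat v_i\hat f_i=-\sum_i\hat v_i\log\hat v_i-\log\sum_ie^{-\alpha\hat f_i}\le\log(N/j)+C(1+a^2),
\]
which gives $i)$ by A3. In $ii)$ the unnormalized weights are at most $C$ and their sum is at least $N/C_a$. In $iii)$ the average $\frac1N\sum_ie^{-\alpha\hat f_i}h(X^i)$ has variance $O(1/N)$, and its mean tends to $\mu(he^{-U})$. Hence $\langle h\rangle\to q(h)$ in probability, which gives both limits with $\kappa=1$.
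\end{proof}

\begin{corollary}\label{cor:weights}
Suppose that the convergence in Lemma \ref{lem:weights} $iii)$ holds in $W_2$, and let $\hat X=\langle X\rangle$. Then $\|\hat X\|^2$ is uniformly integrable, the mean of $\hat X$ tends to that of $q$, and its covariance tends to $1-\kappa$ times that of $q$. If $\kappa=0$, then $\hat X\Rightarrow q$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:weights} $ii)$, for large $n$
\[
\E\langle\|X\|^2\one_{\|X\|>R}\rangle\le\frac CN\sum_i\|X^i\|^2\one_{\|X^i\|>R},
\]
and the right-hand side tends to zero as $R\to\infty$, uniformly in $n$. As $\|\hat X\|^2\le R^2+\langle\|X\|^2\one_{\|X\|>R}\rangle$, uniform integrability follows. By truncation, the limits in part $iii)$ and the limit of $\E\langle h^2\rangle$ extend to linear $h$. This gives the mean and the covariance. If $\kappa=0$, draw $I$ with probabilities $\hat v_i$. Then $X^I\Rightarrow q$, and $\E\|X^I-\hat X\|^2=\E[\langle\|X\|^2\rangle-\|\hat X\|^2]\to0$.
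\end{proof}

\subsection{Gibbs chains and flow matching}
We now describe the limit of the recursion \eqref{coords}. Let $X\sim\pi$ and $Z\sim\varphi$ be independent. The density of $Z-tX$, and the conditional density of $X$ given $Z-tX=w$, are
\[
p_t(w)=\int\varphi(w+tX)\pi(X)\,dX,\qquad q_{t,w}(X)=\frac{\varphi(w+tX)\pi(X)}{p_t(w)} .
\]
The latter is defined on $\mathcal D=((0,\infty)\times\R^d)\cup(\{0\}\times\Omega)$. Let $m(t,w)$ and $\Sigma(t,w)$ be its mean and covariance. For $t>0$, $q_{t,w}$ is also the law of $(Z-w)/t$ reweighted by $e^{-U}$. This is why it describes the weighted swarm. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:reg}
\begin{enumerate}[i)]
\item The functions $m$ and $\Sigma$ are continuous on $\mathcal D$, and $m$ is Lipschitz in $w$ on compact subsets of $\mathcal D$.
\item For each $u\in\Omega$ there are $r,C>0$ such that $\|q_{t,w}-\pi\|_{L^1}\le Ct$ whenever $t\le r$ and $\|w-u\|\le r$.
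\item For all $t>0$ and $w\in\R^d$,
\[
\int\|w+tX\|^2q_{t,w}(X)\,dX\le C\big(1+(1+\|w\|^2)/t^2\big).
\]
\end{enumerate}
\end{lemma}

By parts $i)$ and $iii)$, for $u\in\Omega$ the flow matching equation
\begin{equation}\label{ode}
\dot w(t)=-m(t,w(t)),\qquad w(0)=u,
\end{equation}
has a unique solution on $[0,\infty)$. The function $c(t)=-w(t)/t$ satisfies $\dot c=(w+tm)/t^2$, so $\|\dot c\|\le C(1+\|c\|)/t^2$ for $t\ge1$. We can therefore define the transport
\begin{equation}\label{T}
T(u)=\lim_{t\to\infty}-w(t)/t .
\end{equation}
To describe fixed $\gamma$, consider a grid $t_j=t_0(1-\gamma)^{-j}$, $j\in\Z$, with $t_0>0$, and put $\delta_j=t_{j+1}-t_j=\gamma t_{j+1}$.

\begin{definition}\label{def:chain}
A $\kappa$-chain from $u\in\Omega$ is a sequence of random vectors $(M_j)_{j\in\Z}$ with the following properties. The series $w_j=u-\sum_{i<j}\delta_iM_i$ converges absolutely almost surely. Given $(M_i)_{i<j}$, the vector $M_j$ has mean $m(t_j,w_j)$ and covariance $(1-\kappa)\Sigma(t_j,w_j)$. If $\kappa=0$, its conditional law is $q_{t_j,w_j}$.
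\end{definition}

Put $c_j=-w_j/t_j$. Then $c_{j+1}-c_j=\gamma(w_j+t_jM_j)/t_j$. For $t_j\ge1$, Lemma \ref{lem:reg} $iii)$ bounds the conditional expectation of $\|c_{j+1}-c_j\|$ by $C\gamma(1+\|c_j\|)/t_j$. Since $\sum_{j\ge J}\gamma/t_j=1/t_J$, the discrete Gronwall inequality gives
\begin{equation}\label{tail}
\E\Big[\sum_{j\ge J}\|c_{j+1}-c_j\|\ \Big|\ (M_i)_{i<J}\Big]\le\frac{C(1+\|c_J\|)}{t_J}\qquad\text{if }t_J\ge1,
\end{equation}
with $C$ independent of $\gamma$, $\kappa$ and the grid. Hence $Y=\lim_{j\to\infty}c_j$ exists almost surely. We call $Y$ the \emph{output} of the chain.

The same applies to the Markov chain
\begin{equation}\label{gibbs}
w_{j+1}=w_j-\delta_jM_j,\qquad M_j\sim q_{t_j,w_j},
\end{equation}
started at a finite index. This chain has no discretization error, whatever the step size.

\begin{lemma}\label{lem:invariance}
If the chain \eqref{gibbs} starts from $w_J\sim p_{t_J}$, then its output has law $\pi$.
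\end{lemma}
\begin{proof}
Suppose that $w_j\sim p_{t_j}$. By the definition of $q$, the vectors $M_j$ and $Z_j=w_j+t_jM_j$ are independent, with laws $\pi$ and $\varphi$. Hence $w_{j+1}=Z_j-t_{j+1}M_j$ has law $p_{t_{j+1}}$. By induction, $c_j$ has the law of $X-Z/t_j$ for all $j\ge J$, and this converges to $\pi$.
\end{proof}

Let $(\tilde X_i)_{i\in\Z}$ be i.i.d.\ with law $\pi$. Denote by $\nu^J_u$ the law of the output of \eqref{gibbs} started at index $J$ from $u-\sum_{i<J}\delta_i\tilde X_i$.

\begin{lemma}\label{lem:frozen}
As $J\to-\infty$, the following hold in total variation.
\begin{enumerate}[i)]
\item If $Y$ is the output of a $0$-chain from $u\in\Omega$, then $\nu^J_u$ converges to the law of $Y$. In particular, this law is determined by $u$ and the grid.
\item The mixture $\int\nu^J_u\,\varphi(u)\,du$ converges to $\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $r$ from Lemma \ref{lem:reg} $ii)$, and $J$ with $t_J\le r$. For $j<J$, couple $(M_i)_{j\le i<J}$ with $(\tilde X_i)_{j\le i<J}$ one step at a time. When $\|w_i-u\|\le r$, step $i$ fails with conditional probability at most $Ct_i$. The total variation distance between the two laws is thus at most
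\[
C\sum_{i<J}t_i+\Prob\Big(\sup_{i<J}\|w_i-u\|>r\Big).
\]
This bound does not depend on $j$, so it holds for the infinite sequences, and it tends to zero as $J\to-\infty$. The two starting points at index $J$ are the same function of these sequences. From then on both processes follow \eqref{gibbs}. This proves $i)$.

The mixture in $ii)$ starts from $Z-\sum_{i<J}\delta_i\tilde X_i$. By A1, the density of this vector and the density $p_{t_J}$ are both within $Ct_J$ of $\varphi$ in $L^1$. Now apply Lemma \ref{lem:invariance}.
\end{proof}

\begin{lemma}\label{lem:flow}
For $u\in\Omega$ and $\varepsilon>0$, we have $\Prob(\|Y-T(u)\|\ge\varepsilon)\to0$ as $\gamma\to0$, uniformly over $\kappa\in[0,1]$, grids, and $\kappa$-chains from $u$. Moreover, $T(Z)\sim\pi$ if $Z\sim\varphi$.
\end{lemma}
\begin{proof}
Fix $t^*\ge1$ and let $w(\cdot)$ solve \eqref{ode}. For small $r>0$, the tube $\{(t,w):0\le t\le2t^*,\ \|w-w(t)\|\le r\}$ is a compact subset of $\mathcal D$. Let $\gamma\le1/2$ and let $J$ be the first index with $t_J\ge t^*$, so that $t_J\le2t^*$. Choose $j_0$ with $t_{j_0}\le\gamma$ and $\Prob(\|w_{j_0}-u\|>\gamma)\le\gamma$. For $j_0\le j<J$, the error $e_j=w_j-w(t_j)$ satisfies
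\[
e_{j+1}=e_j-\delta_j\big[m(t_j,w_j)-m(t_j,w(t_j))\big]-\delta_j\big[M_j-m(t_j,w_j)\big]+\delta_j\,o(1).
\]
The $o(1)$ is uniform, because $m(t,w(t))$ is uniformly continuous on $[0,2t^*]$ and $\delta_j\le2\gamma t^*$.

Stop the chain when it leaves the tube. Before that time the first bracket has norm at most $C\|e_j\|$. The terms with the second bracket sum to a martingale with second moment at most $C\sum_{j<J}\delta_j^2\le C\gamma$. By the Doob and Gronwall inequalities, the maximum of $\|e_j\|$ up to and including the stopping index tends to zero in probability, uniformly. So with probability tending to one the chain stays in the tube, and $c_J-c(t_J)\to0$ in probability. The first claim follows from \eqref{tail} and \eqref{T} on letting $t^*\to\infty$.

This argument used only that $t_{j_0}\to0$ and $w_{j_0}\to u$. Apply it, conditionally on $(X,Z)$, to the chain \eqref{gibbs} with $t_{j_0}=\gamma$ and $w_{j_0}=Z-\gamma X$. Its output converges in probability to $T(Z)$, and has law $\pi$ by Lemma \ref{lem:invariance}.
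\end{proof}

\subsection{Asymptotic consensus}
We return to the particle system, with $\gamma$ and $u\in\Omega$ fixed. Passing to a subsequence, we assume that there are integers $k_n$ with
\begin{equation}\label{phase}
\tau_{k_n}=\ell(1-\gamma)^{-k_n}\to t_0\in(0,\infty).
\end{equation}
This choice does not depend on $u$. Put $K=2k_n$, which is of order $\log(1/\ell)$. Assumption A4 gives
\begin{equation}\label{K}
K\xi^2\to0,\qquad K^{d+1}\log N/N\to0 .
\end{equation}

\begin{lemma}\label{lem:template}
For every $R>0$,
\[
\max_{k\le K}\ \E\Big[\one_{D_k\le R}\,\frac1N\sum_i\|z^i_k-z^i\|^2\Big]\to0 .
\]
\end{lemma}
\begin{proof}
Call the expectation $e_k$. The event $\{D_{k+1}\le R\}$ and the point $\hat z_k$ are independent of the centered matrices $\Xi^i_k$. On this event $D_k\le R$ and $\|\hat z_k-u\|\le R$. So \eqref{template} gives $e_{k+1}\le e_k+C\xi^2(e_k+C_R)$. Since $e_0=0$, we get $e_k\le C_R(e^{CK\xi^2}-1)$.
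\end{proof}

The next lemma replaces the hitting assumption of \cite{BM}. Its proof uses the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL}, in the following form. Suppose that a class of sets picks out at most $\mathcal S$ subsets from any $2N$ points, and let $P_N$ be the empirical measure of $N$ i.i.d.\ samples from $P$. Then, with probability at least $1-\delta$, every set $A$ in the class satisfies
\begin{equation}\label{VC}
P(A)-P_N(A)\le2\sqrt{P(A)\,(\log\mathcal S+\log(4/\delta))/N}.
\end{equation}

\begin{lemma}\label{lem:cover}
There are constants $r\in(0,1)$ and $c,C>0$ such that, with $\rho_N=C(K\log N/N)^{1/d}$, the following holds for large $n$. For every $k\le K$ there is an event $G_k\in\F_k$ with $\Prob(G_k)\ge1-1/N$ such that, on $G_k\cap\{D_k\le r\}$,
\[
\#\{i:\ \|z^i_k-u_k\|_\infty\le\rho\}\ge cN\rho^d\qquad\text{for all }\rho\in[\rho_N,r].
\]
\end{lemma}
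\begin{proof}
Choose $r$ so that $\varphi\ge\varphi_->0$ on the cube $\|z-u\|_\infty\le6r$. Let $y=(y_0,\dots,y_{k-1})$ be deterministic with $\|y_l-u\|\le r$, and let $z^i_k(y)$ solve \eqref{template} with $y_l$ in place of $\hat z_l$. This is a function of $y$ and of $s^i=(z^i,\Xi^i_0,\dots,\Xi^i_{k-1})$, and the $s^i$ are i.i.d. We can write
\[
z^i_k(y)-u=Q^i(z^i-u)+R^i,\qquad Q^i=\prod_{l<k}\Big(I_d-\frac{\Xi^i_l}{1-\gamma}\Big),
\]
where $Q^i$ and $R^i$ are independent of $z^i$. The recursion used in Lemma \ref{lem:template} bounds both $\E\|Q^i-I_d\|^2$ and $\E\|R^i\|^2$ by $C(e^{CK\xi^2}-1)$. For large $n$, therefore, with probability at least $1/2$ the diagonal entries of $Q^i$ lie in $[1/2,2]$ and $\|R^i\|\le r$.

In that case, for $\|w-u\|\le r$ and $\rho\le r$, the condition $\|z^i_k(y)-w\|_\infty\le\rho$ says that $z^i$ lies in a box of volume at least $\rho^d$ contained in the cube. Hence the set
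\[
A_{y,w,\rho}=\{s^i:\ \|z^i_k(y)-w\|_\infty\le\rho\}
\]
has probability at least $\varphi_-\rho^d/2$.

Each coordinate of $z^i_k(y)$ is an affine function of $k$ coordinates of $y$, with coefficients that depend only on $s^i$. So $A_{y,w,\rho}$ is an intersection of $2d$ preimages of half-spaces of $\R^{k+1}$ under fixed maps. Such half-spaces have VC dimension $k+2$, and Sauer's lemma gives $\mathcal S\le(2N+1)^{2d(k+2)}$.

Let $G_k$ be the event that \eqref{VC} holds with $\delta=1/N$. If the constant in $\rho_N$ is large enough, then on $G_k$ we have $P_N(A_{y,w,\rho})\ge\varphi_-\rho^d/4$ simultaneously for all the above $y,w$ and all $\rho\in[\rho_N,r]$. When $D_k\le r$, \eqref{D} allows the choice $y_l=\hat z_l$ and $w=u_k$.
\end{proof}

\begin{lemma}\label{lem:early}
Let $k(\varepsilon)$ be the first index with $\tau_k>\varepsilon$. There is $C$ such that, for $0<\varepsilon\le r^4$,
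\[
\limsup_{n\to\infty}\ \Prob\big(D_{k(\varepsilon)}>\varepsilon^{1/4}\big)\le C\varepsilon^{1/4}.
\]
\end{lemma}
\begin{proof}
Let $k<k(\varepsilon)$ and $\rho=\max\{\rho_N,\tau_k\}$, so that $\rho\le r$ for large $n$. On $G_k\cap\{D_k\le r\}$, at least $cN\rho^d$ particles satisfy $\|X^i_k\|_\infty\le\rho/\tau_k$. On this event Lemma \ref{lem:weights} $i)$ gives
\[
\E\big[\tau_k^2\|\hat X_k\|^2\mid\F_k\big]\le C\big(\rho_N^2+\tau_k^2(1+\log(1/\tau_k))\big)\le C(\rho_N^2+\tau_k).
\]
Summing the geometric series, we obtain
\[
\E\Big[\sum_{k<k(\varepsilon)}\tau_{k+1}\|\hat X_k\|\,\one_{G_k\cap\{D_k\le r\}}\Big]\le C(K\rho_N+\sqrt\varepsilon).
\]
If all the $G_k$ occur and $D_{k(\varepsilon)}>\varepsilon^{1/4}$, then this sum exceeds $\varepsilon^{1/4}$, because $\varepsilon^{1/4}\le r$. By \eqref{K}, $K\rho_N\to0$ and $K/N\to0$. Markov's inequality completes the proof.
\end{proof}

\begin{proposition}\label{prop:limit}
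With probability tending to one, all particles converge to a common point $X_\infty$. Every subsequence has a further subsequence along which $X_\infty$ converges in law to the output of a $\kappa$-chain from $u$ on the grid $t_j=t_0(1-\gamma)^{-j}$. Moreover, if $K_n$ are integers with $\tau_{K_n}\to\infty$, then $\frac1N\sum_i\|X^i_{K_n}-X_\infty\|^2\to0$ in probability.
\end{proposition}
\begin{proof}
\emph{Step 1: tightness.} We show that $D_{k_n+j}$ is tight for every $j\in\Z$. By Lemma \ref{lem:early}, $\limsup_n\Prob(D_{k_n+j_0}>1)$ is arbitrarily small if $j_0$ is negative enough.

Now let $k=k_n+j$ and $R>0$. On $\{D_k\le R\}$, outside an event of vanishing probability, Lemma \ref{lem:template} and the law of large numbers give $\frac1N\sum_i\|z^i_k\|^2\le C$. Since $\tau_k\to t_j>0$, half of the $X^i_k$ then lie in a ball whose radius depends only on $R$ and $j$. Lemma \ref{lem:weights} $i)$ bounds $\E[\|\hat X_k\|^2\mid\F_k]$ on this event. Hence, for $R'$ large, $\limsup_n\Prob(D_{k+1}>R',\,D_k\le R)$ is as small as we wish. Finitely many such steps lead from $j_0$ to any given index.

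Consequently, along a subsequence, $(\hat X_{k_n+j})_{j\in\Z}$ converges in law to some $(M_j)_{j\in\Z}$ in the product topology. Lemma \ref{lem:early} controls the terms with very negative index, uniformly in $n$. It shows that $w_j=u-\sum_{i<j}\delta_iM_i$ converges absolutely almost surely, and that the $u_{k_n+j}$ converge jointly to the $w_j$.

\emph{Step 2: identification.} Fix $j$ and let $k=k_n+j$. By Step 1 and Lemma \ref{lem:template}, the empirical measure $\mu_n$ of the $z^i_k$ converges to $\varphi$ in $W_2$, in probability. The conditional law $\lambda_n$ of $\hat X_k$ given $\F_k$ is a deterministic function of $(n,\mu_n,u_k)$.

Take Skorokhod copies for which $\mu_n$ and $u_k$ converge almost surely. The empirical measure of the $X^i_k$ then converges in $W_2$ to the law of $(Z-w_j)/t_j$, whose reweighting by $e^{-U}$ is $q_{t_j,w_j}$. By Corollary \ref{cor:weights}, the sequence $\lambda_n$ is almost surely relatively compact in $W_2$. Its limit points have mean $m(t_j,w_j)$ and covariance $(1-\kappa)\Sigma(t_j,w_j)$, and they equal $q_{t_j,w_j}$ if $\kappa=0$.

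Thus $(\lambda_n)$ is tight. Along a further subsequence it converges, jointly with the consensus points, to a random law $\lambda$ with these properties. The conditional law of $M_j$ given $\lambda$ and $(M_i)_{i<j}$ is $\lambda$. Averaging over $\lambda$ preserves the properties, since they are determined by $w_j$. So $(M_j)$ is a $\kappa$-chain from $u$. Let $Y$ be its output.

\emph{Step 3: the remaining iterations.} Put $\bar X_k=\frac1N\sum_iX^i_k$ and $V_k=\frac1N\sum_i\|X^i_k-\bar X_k\|^2$. At $k^*=k_n+J$, the convergence of the empirical measure of the $z^i_{k^*}$ gives
\begin{equation}\label{kstar}
\bar X_{k^*}\Rightarrow c_J+\E[Z]/t_J,\qquad V_{k^*}\to\E\|Z-\E Z\|^2/t_J^2\quad\text{in probability}.
\end{equation}
Fix $a>1$, and let $\varsigma$ be the first $k\ge k^*$ with $\|\bar X_k\|>a$ or $V_k>1$. For $k^*\le k<\varsigma$, at least half of the particles have norm at most $a+\sqrt2$. Lemma \ref{lem:weights} $ii)$ and Jensen's inequality give $\E[\|\hat X_k-\bar X_k\|^2\mid\F_k]\le C_aV_k$. From \eqref{cbo},
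\[
X^i_{k+1}-(1-\gamma)\bar X_k-\gamma\hat X_k=(1-\gamma)(X^i_k-\bar X_k)-\Xi^i_k(X^i_k-\hat X_k).
\]
Since $\xi\to0$, for large $n$ and $k^*\le k<\varsigma$ we deduce
\begin{align*}
\E[V_{k+1}\mid\F_k]&\le\big((1-\gamma)^2+\xi^2(1+C_a)\big)V_k\le(1-\gamma)V_k,\\
\E[\|\bar X_{k+1}-\bar X_k\|^2\mid\F_k]&\le C_aV_k .
\end{align*}
Therefore
\[
W=\sum_{k^*\le k<\varsigma}\Big(\|\bar X_{k+1}-\bar X_k\|+\sqrt{V_{k+1}}\Big)
\quad\text{satisfies}\quad\E[W\mid\F_{k^*}]\le C_a\sqrt{V_{k^*}} .
\]
Suppose that $\|\bar X_{k^*}\|\le a-1$, $V_{k^*}\le1$ and $W\le\varepsilon<1$. Then $\varsigma=\infty$ and the particles converge to a common point. Moreover, $\|\bar X_k-\bar X_{k^*}\|\le\varepsilon$ and $V_k\le\varepsilon^2$ for all $k>k^*$.

By \eqref{kstar} and $c_J\to Y$, the probability of this event tends to one when we let first $n$, then $J$, then $a$ tend to infinity. So $X_\infty\Rightarrow Y$ along the subsequence. The other two claims also hold along it, because $K_n>k_n+J$ for large $n$. As the original subsequence was arbitrary, they hold along the whole sequence.
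\end{proof}

\subsection{Convergence in law}
We can now prove the main result. Its statement does not assume that $\beta/\alpha$ converges, or that \eqref{phase} holds.

\begin{theorem}\label{thm:main}
Let A1 and A2 hold, let the initial particles be i.i.d.\ with density $\varphi$, and let $\gamma\in(0,1)$. Let $\beta$ be given by \eqref{beta}, with $\beta=\alpha$ if $\sigma=0$, and let A4 hold with $\ell=\beta^{-1/2}$.
\begin{enumerate}[i)]
\item For every $x^*\in\Omega$, the particles converge to a common point with probability tending to one, and $\sqrt\beta(x_\infty-x^*)$ is tight. If $\sqrt\beta(1-\gamma)^{K_n}\to0$, then $\frac\beta N\sum_i\|x^i_{K_n}-x_\infty\|^2\to0$ in probability.
\item Suppose that $\alpha/\beta\to\infty$, and that $x^*$ has density $\varphi$ and is independent of the initial particles and of all noise variables. Then
\[
\sqrt\beta(x_\infty-x^*)\Rightarrow\mathcal N(0,H^{-1}),\qquad 2\beta\big(f(x_\infty)-f_*\big)\Rightarrow\chi^2_d .
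\]
\item Let $T$ be the transport \eqref{T} for $\pi=\mathcal N(0,H^{-1})$, which maps $\varphi$ to $\pi$. For every $x^*\in\Omega$ and $\varepsilon>0$, with no condition on $\alpha/\beta$,
\[
\lim_{\gamma\to0}\ \limsup_{n\to\infty}\ \Prob\big(\|\sqrt\beta(x_\infty-x^*)-T(x^*)\|\ge\varepsilon\big)=0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We are in setting (G), and $X_\infty=\sqrt\beta(x_\infty-x^*)$. Every subsequence has a further subsequence on which $\beta/\alpha$ converges and \eqref{phase} holds, and it can be chosen independently of $x^*$. Part $i)$ then follows from Proposition \ref{prop:limit}.

In $ii)$ we have $\kappa=0$. Fix such a subsequence and condition on $x^*=u\in\Omega$. By Proposition \ref{prop:limit} and Lemma \ref{lem:frozen} $i)$, every limit point of the law of $X_\infty$ equals $\nu_u=\lim_{J\to-\infty}\nu^J_u$. So this law converges to $\nu_u$. By dominated convergence and Lemma \ref{lem:frozen} $ii)$, the unconditional law converges to $\int\nu_u\,\varphi(u)\,du=\pi$. This limit does not depend on the subsequence. The second limit follows from the expansion of $g$ in A2.

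In $iii)$, Proposition \ref{prop:limit} and the portmanteau theorem bound the upper limit by the supremum of $\Prob(\|Y-T(x^*)\|\ge\varepsilon)$ over all chains with parameter $\gamma$. Lemma \ref{lem:flow} shows that this supremum tends to zero.
\end{proof}

Under the consensus condition of \cite{BM}, no growth assumption is needed. The proof of the following corollary is in the Appendix.

\begin{corollary}\label{cor:BM}
Let $\varphi$ satisfy A1 and have compact support. Let $f=f_*+g(\cdot-x^*)$, where $g$ is continuous, $g(0)=0$, $g>0$ elsewhere, and $g$ is $C^2$ near $0$ with Hessian $H\succ0$ at $0$. Let $\hat f=f+\sigma\omega$ with $\omega\sim\mathcal N(0,1)$. Suppose that \eqref{theta} holds for each $\gamma$ under consideration, that $\beta\to\infty$, and that $\log\beta=o(\log N)$. Then all conclusions of Theorem \ref{thm:main} hold. The two conditions on $\beta$ are satisfied whenever $\sigma>0$ is fixed and $N,\alpha\to\infty$.
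\end{corollary}

\begin{remark}
In the situation of part $ii)$, the probability of success of a single run has an explicit limit:
\[
\Prob\Big(f(x_\infty)-f_*\le\frac{t\,\sigma}{\sqrt{8\log N}}\Big)\to\Prob(\chi^2_d\le t),\qquad t>0 .
\]
It depends on none of $\gamma$, $\varphi$ and $H$. In this regime a fixed noise level does not prevent convergence, but the gap decreases only like $(\log N)^{-1/2}$. In the opposite direction, take $\alpha=1/\varepsilon$, $N=\lceil(\log\varepsilon^{-1})^{d+2}\rceil$, $\xi^2=o(1/\log\varepsilon^{-1})$ and $\sigma\le\varepsilon\sqrt{2\log N}$. Then part $i)$ gives a gap of order at most $\varepsilon$, in probability, after $O(\log\varepsilon^{-1})$ iterations.
\end{remark}

The second setting describes CBO at a fixed temperature.

\begin{theorem}\label{thm:sampling}
Let A1, A3 and A4 hold, let $\alpha>0$ be fixed, and let $\pi$ be the density proportional to $\E[e^{-\alpha\hat f(x,\omega)}]$. Start \eqref{cbo} from $x^i_0=(z^i-u)/\ell$, with $z^i$ i.i.d.\ of density $\varphi$. Then, for every $u\in\Omega$ and $\varepsilon>0$,
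\[
\lim_{\gamma\to0}\ \limsup_{n\to\infty}\ \Prob\big(\|x_\infty-T(u)\|\ge\varepsilon\big)=0,
\]
where $T$ is the transport \eqref{T} from $\varphi$ to $\pi$. If $u$ is drawn independently from $\varphi$, then for every bounded continuous $h$
\[
\lim_{\gamma\to0}\ \limsup_{n\to\infty}\ \big|\E[h(x_\infty)]-\pi(h)\big|=0 .
\]
\end{theorem}
\begin{proof}
We are in setting (S). The first claim follows from Proposition \ref{prop:limit} and Lemma \ref{lem:flow}, as in Theorem \ref{thm:main} $iii)$. It implies that $\limsup_n\E|h(x_\infty)-h(T(u))|$ tends to zero with $\gamma$, for each $u\in\Omega$. Integrate against $\varphi$, using Fatou's lemma in $n$ and dominated convergence in $\gamma$. Since $T$ maps $\varphi$ to $\pi$, the second claim follows.
\end{proof}

\begin{remark}
The random shift in Theorem \ref{thm:sampling} requires no knowledge of $f$. With exact evaluations $\pi\propto e^{-\alpha f}$, so in the limit each region receives the output with probability equal to its Gibbs mass, provided that its boundary is Lebesgue null. If $e^{-\alpha\hat f}$ is an unbiased estimate of an unnormalized density, then that density is the one sampled, as in pseudo-marginal methods \cite{AR}. If $f=\frac1M\sum_jf_j$ and each particle draws $b$ terms with replacement, then
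\[
\pi(x)\propto\Big(\frac1M\sum_{j=1}^Me^{-\alpha f_j(x)/b}\Big)^b .
\]
Independent subsampling therefore replaces $f$ by the tilted risk of \cite{LBSS}, with tilt $-\alpha/b$.
\end{remark}

\section{Choice of the Weight Parameter}\label{sec:alpha}
For Gaussian initial data the first two moments of the limit can be computed for every $\gamma$, every $\alpha$ and every fixed $x^*$. For $\varrho>0$ define
\[
a(\varrho)=\prod_{j\in\Z}\cos(\theta_{j+1}-\theta_j)\in(0,1),\qquad \theta_j=\arctan\big(\varrho(1-\gamma)^{-j}\big).
\]

\begin{theorem}\label{thm:alpha}
Let the assumptions of Theorem \ref{thm:main} hold with $\varphi=\mathcal N(\bar x_0,s^2I_d)$ and $x^*$ fixed. Let $(\lambda_p,e_p)$ be orthonormal eigenpairs of $H$, and put $b_p=e_p^\top(\bar x_0-x^*)/s$.
\begin{enumerate}[i)]
\item The transport is $T(x^*)=H^{-1/2}(\bar x_0-x^*)/s$.
\item Suppose that $\beta/\alpha\to\kappa$ and that \eqref{phase} holds. Then every limit in law of $\beta(f(x_\infty)-f_*)$ along a subsequence has mean
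\[
\frac12\sum_{p=1}^d\Big(a_p^2b_p^2+(1-\kappa)(1-a_p^2)\Big),\qquad a_p=a\Big(\frac{t_0}{s\sqrt{\lambda_p}}\Big).
\]
\item Let $\sigma>0$, $\alpha_*=\sqrt{2\log N}/\sigma$ and $\alpha=\chi\alpha_*$ with $\chi>0$ fixed. Work along a sequence for which \eqref{phase} holds when $\chi=1$. Then all subsequential limits in law of $\alpha_*(f(x_\infty)-f_*)$ have the same mean $\mathcal R(\chi)$. The function $\mathcal R$ is strictly increasing on $[1,\infty)$. It is non-increasing on $(0,1]$, and strictly decreasing there if $x^*\ne\bar x_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider the component along $e_p$ and drop the index $p$. Gaussian conditioning gives
\[
m(t,w)=-\frac{t\,(w-\bar x_0)}{\lambda s^2+t^2},\qquad \Sigma(t,w)=\frac{s^2}{\lambda s^2+t^2}.
\]
Along \eqref{ode} the quantity $(w-\bar x_0)/\sqrt{s^2+t^2/\lambda}$ is therefore constant. This proves $i)$.

For a $\kappa$-chain, put $y_j=(w_j-\bar x_0)/\sqrt{s^2+t_j^2/\lambda}$ and $\theta_j=\arctan(t_j/(s\sqrt\lambda))$. Given the past, $y_{j+1}$ has mean $y_j\cos(\theta_{j+1}-\theta_j)$ and variance $(1-\kappa)\sin^2(\theta_{j+1}-\theta_j)$. Let $A_j=\prod_{i<j}\cos(\theta_{i+1}-\theta_i)$. The increments of $y_j/A_j$ are martingale differences with variances $(1-\kappa)(A_{j+1}^{-2}-A_j^{-2})$, which sum to $(1-\kappa)(a^{-2}-1)$. Their series thus converges in $L^2$ at both ends.

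We have $y_j\to-b$ as $j\to-\infty$, and $y_j\to-\sqrt\lambda\,Y$ as $j\to\infty$. So $\sqrt\lambda\,Y$ has mean $ab$ and variance $(1-\kappa)(1-a^2)$. By Proposition \ref{prop:limit} and A2, every limit in $ii)$ has the law of $\frac12Y^\top HY$ for such a chain. Summing over $p$ proves $ii)$.

For $iii)$, let $t_0$ refer to $\chi=1$. If $\chi\ge1$, then $\beta=\alpha_*$, the grid is unchanged and $\kappa=1/\chi$. The formula in $ii)$ is then strictly increasing in $\chi$. If $\chi\le1$, then $\beta=\chi\alpha_*$, $\kappa=1$, and $t_0$ is replaced by $t_0/\sqrt\chi$. With $\varrho_p=t_0/(s\sqrt{\lambda_p})$ we get
\[
\mathcal R(\chi)=\frac1{2\chi}\sum_pb_p^2\,a(\varrho_p/\sqrt\chi)^2 .
\]
It remains to show that $\varrho\,a(\varrho)$ is strictly increasing. Write $\varrho^{(j)}=\varrho(1-\gamma)^{-j}$. Expressing the cosines through tangents and telescoping gives
\[
\varrho\,a(\varrho)=\lim_{J\to\infty}(1-\gamma)^J\prod_{j<J}\frac{1+(\varrho^{(j)})^2/(1-\gamma)}{1+(\varrho^{(j)})^2}.
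\]
The limit is positive, and each factor is strictly increasing in $\varrho$. This concludes the proof.
\end{proof}

\begin{remark}
Below $\alpha_*$ the limiting error is a pure bias towards the initial mean, and it shrinks as $\alpha$ grows. Above $\alpha_*$ the bias stops improving and a variance term appears. In the one-dimensional Rastrigin test of \cite{BM} with $N=100$, the best of the tested values of $\alpha$ were $10,10,5,5$ for absolute noise levels $\sigma=0.1,\,0.25,\,0.5,\,1$. The corresponding values of $\alpha_*$ are about $30,12,6,3$. The agreement is looser in their tests with $d=2$ and $d=3$. The comparison is only indicative, since our result is asymptotic and assumes Gaussian initial data.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
In the weak-diffusion regime of Assumption A4, the discrete CBO method follows a flow matching scheme from its initial distribution to a Gibbs measure. Additive Gaussian evaluation noise caps the inverse temperature of this measure at $\sqrt{2\log N}/\sigma$. Above the cap it makes the consensus point random, and far above it the scheme has no discretization error. This gives the asymptotic law of the error and, for isotropic Gaussian initial data, the best weight parameter.

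The results have clear limits. They are asymptotic in fixed dimension, and no rate of convergence is proved. They concern convergence in law, whereas the complexity bound of \cite{BM} is in mean square. The Gibbs law itself requires averaging over the location of the minimizer, or over a shift of the initial swarm. Diffusion of fixed strength, relative Gaussian noise and heavy-tailed oracles are not covered.

\appendix
\section*{Appendix A}

\begin{proof}[Proof of Lemma \ref{lem:quantile}]
The variable $\log E$ has the log-concave density $e^{y-e^y}$. So $\zeta$ has a positive, continuous, log-concave density, and $\psi$ is concave, strictly increasing and $C^1$.

Put $\Lambda=\log N$. It is enough to argue along subsequences on which $\beta^2\sigma^2/(2\Lambda)\to B$ and $\kappa_n\to\kappa$. By \eqref{beta}, $B,\kappa\in[0,1]$ and $\max\{B,\kappa\}=1$. We claim that, for $x>0$,
\[
-\frac{\psi(-\Lambda x)}{\Lambda}\to\mathcal J(x):=\sup_{0\le\theta<1/\kappa}(\theta x-B\theta^2)=
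\begin{cases}x^2/(4B)&\text{if }\kappa x\le2B,\\ x/\kappa-B/\kappa^2&\text{if }\kappa x>2B.\end{cases}
\]
The upper bound on $F(-\Lambda x)$ is Chernoff's inequality, since $\E[e^{-\theta\zeta}]=e^{\beta^2\sigma^2\theta^2/2}\,\Gamma(1-\kappa_n\theta)$. For the lower bound put $x_1=\min\{x,2B/\kappa\}$ and $x_2=x-x_1$, and use
\[
F(-\Lambda x)\ge\Prob(\beta\sigma\omega\le-\Lambda x_1)\ \Prob(\kappa_n\log E\le-\Lambda x_2).
\]
The logarithms of the two factors are $-\Lambda x_1^2/(4B)+o(\Lambda)$ and $-\Lambda x_2/\kappa+o(\Lambda)$. A factor with $x_1=0$ or $x_2=0$ is at least $1/2$ and contributes no leading term. This proves the claim.

The function $\mathcal J$ is $C^1$ and strictly increasing on $(0,\infty)$. In each of the cases $B=1$ and $\kappa=1$, one checks that $\mathcal J(1+B)=\mathcal J'(1+B)=1$. Hence $y_N/\Lambda\to-(1+B)\in[-2,-1]$. The functions $x\mapsto-\psi(-\Lambda x)/\Lambda$ are convex, so their derivatives $\psi'(-\Lambda x)$ converge to $\mathcal J'(x)$ locally uniformly. This gives $\psi'(y_N+y)\to1$ uniformly for bounded $y$. The last statement follows by integration and from $F'=\psi'F$.
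\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
For a polynomial $h$ let $A_h(t,w)=\int h(X)\varphi(w+tX)\pi(X)\,dX$. The entries of $m$ and $\Sigma$ are polynomials in the ratios $A_h/A_1$, and $A_1>0$ on $\mathcal D$. For $t>0$ we have
\[
A_h(t,w)=t^{-d}\int(h\pi)\big((z-w)/t\big)\,\varphi(z)\,dz .
\]
This is continuous, because $h\pi$ is bounded and continuous. By A1,
\begin{equation}\label{lip}
|A_h(t,w)-A_h(t,w')|\le Ct^{-d}\|h\pi\|_\infty\|w-w'\| .
\end{equation}
Now let $u\in\Omega$, and choose $r$ so that the closed ball of radius $2r$ about $u$ lies in $\Omega$. Let $w,w'$ be within $r$ of $u$. Since $\varphi$ is bounded, and Lipschitz on this ball, $|\varphi(w+y)-\varphi(w)|\le C\|y\|$ for all $y$. Hence
\[
\int|h(X)|\,|\varphi(w+tX)-\varphi(w)|\,\pi(X)\,dX\le Ct .
\]
This gives continuity at $t=0$. With $h=1$ it also gives $ii)$, after decreasing $r$.

To bound $A_h(t,w)-A_h(t,w')$ for small $t$, split the integral at $t\|X\|=r$. The inner part is at most $C\|w-w'\|$, by the Lipschitz property of $\varphi$. The outer part satisfies \eqref{lip} with $\sup_{\|X\|>r/t}|h\pi|$ in place of $\|h\pi\|_\infty$. This supremum is $O(t^d)$, because $\pi$ has Gaussian tails. Part $i)$ follows.

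For $iii)$, let $\nu$ be the law of $w+tX$ under $q_{t,w}$. Its density with respect to $\varphi$ is proportional to $e^{-U((z-w)/t)}$. By Jensen's inequality, its relative entropy satisfies
\[
\mathrm{KL}(\nu\,|\,\varphi)\le\int U\big((z-w)/t\big)\varphi(z)\,dz-\inf U\le C\big(1+(1+\|w\|^2)/t^2\big).
\]
The entropy inequality $\varepsilon_0\int\|z\|^2d\nu\le\mathrm{KL}(\nu\,|\,\varphi)+\log\int e^{\varepsilon_0\|z\|^2}\varphi(z)\,dz$ and A1 complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:BM}]
Condition \eqref{theta} gives $\xi^2\le1/(64\log N)$. Together with $\log\beta=o(\log N)$, this implies A4.

Next we confine the particles, using the diameter estimate of \cite{KHJK,BM}. Fix a coordinate $s$. Let $\Delta_k=\max_{i,j}|x^i_{k,s}-x^j_{k,s}|$ and $\bar\eta_k=\max_i|\eta^i_{k,s}|$. The consensus point is a convex combination of the particles, so
\[
\Delta_{k+1}\le(1-\gamma+2\bar\eta_k)\Delta_k,\qquad\max_i|x^i_{k+1,s}-x^i_{k,s}|\le(\gamma+\bar\eta_k)\Delta_k .
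\]
Moreover, $\bar\eta_k$ is independent of $\Delta_k$, and $\E[\bar\eta_k]\le\xi\sqrt{2\log(2N)}\le\gamma/4$ by \eqref{theta}. Hence
\[
\E\Big[\sum_{k\ge0}\max_i|x^i_{k+1,s}-x^i_{k,s}|\Big]\le\tfrac52\,\E[\Delta_0].
\]
Since $\varphi$ has compact support, with probability at least $1-C/R$ all particles stay within distance $R$ of $x^*$ at all iterations. The constant does not depend on $n$, $\gamma$ or $x^*\in\Omega$.

Let $g_R(y)=g(y)$ for $\|y\|\le R$, and $g_R(y)=\|y\|^2$ otherwise. By compactness and the assumptions on $g$, this function satisfies A2 with the same $H$. The runs for $g$ and $g_R$, driven by the same random variables, coincide with probability at least $1-C/R$. The limits in Theorem \ref{thm:main} depend only on $H$ and $\varphi$. Apply that theorem to $g_R$ and let $R\to\infty$.
\end{proof}

\end{document}
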